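# Factor Models with Local Factors: A Short Proof of the Rates That Determine the Number of Relevant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freyaldenhoven (2021) counts the relevant factors in a panel by weighting each eigenvalue of the covariance matrix with a partial sum of squared estimated loadings. We give a short proof of his main theorem, which states the divergence rates of this statistic. We keep his model, in which the factors are orthonormal and the loadings are bounded, orthogonal and approximately sparse. Of his conditions on the errors, we use only that the largest eigenvalue of their sample covariance matrix is bounded in probability. The proof consists of Weyl's inequality, one scalar identity and a comparison of two averages. It gives matching upper and lower rates for every factor of positive strength, which is more than the original statement. Consistency of his three estimators follows under his additional conditions.

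JEL-Classification: C38, C52, C55

KEYWORDS: factor models, local factors, principal components, number of factors, sparsity

## 1 Introduction

A factor that moves about $n^{\alpha}$ of $n$ observed series produces an eigenvalue of order $n^{\alpha}$. When $\alpha$ differs across factors, the scree plot need not show where the important factors end. Freyaldenhoven (2021), henceforth F21, therefore multiplies the $k$th eigenvalue by a power of the normalized sum of the $z$ largest squared entries of the $k$th estimated loading vector. His main result, Theorem 4, gives the rate at which this product grows. The consistency of his estimators (Theorems 5–7) is deduced from it.

This paper proves all four parts of that theorem, for the full range of its parameters, from a subset of its assumptions.

The content of the theorem is visible with one factor. Suppose $m$ loadings equal one and the rest are zero. Then the $z$ largest squared loadings sum to $\min\{z,m\}$. We show that, up to constants, the same holds for the *estimated* loadings of every factor of positive strength in the model of Section 2. The obstacle is that a stronger factor might leak into the estimate and spread it over too many series. A single identity shows that this leakage is bounded in probability in Euclidean norm.

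The only earlier proof we know of is the original. F21 prepares for it by expanding the estimated factors around a rotation matrix (Lemma 2), showing that this matrix approaches the identity (Lemma 3), and deriving convergence rates for individual loadings (Theorem 3). These steps use moment conditions on the errors and further auxiliary lemmata. The argument is completed in an Online Appendix that we have not seen, so our comparison is with the route described in the main text. We need none of those steps, because we never show that an estimated loading converges. This matters for generality as well as length: Section 5 gives an example within the model of F21 in which individual loadings cannot be estimated consistently.

The closest idea in the literature is due to Wei and Zhang (2024). They find that principal components nearly preserve sparsity, because stronger factors hardly contaminate the loadings of weaker ones (see their Proposition 3.2). They allow non-orthogonal loadings, but assume exact sparsity, all strengths above $1/2$, distinct limiting eigenvalues and several moment conditions. Our Lemma 2 is a version of their observation for the model of F21. Bai and Ng (2020, 2023) simplify factor asymptotics by working with matrix norms, including the spectral norm of the errors, and we follow them in this. Jiang et al. (2026) study the estimation of individual weak factors when the signal eigenvalues are separated.

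The tools are classical. The use of Weyl's inequality is as in Theorem 1 of F21. Our Lemma 1(b) is a single-vector form of the residual argument behind the $\sin\theta$ theorems of Davis and Kahan (1970) and Wedin (1972), and we prove it directly. Our contribution is to show that these two facts suffice.

## 2 The Local Factor Model

We write $\|\cdot\|$ for the Euclidean norm, $\psi_j(A)$ for the $j$th largest eigenvalue and $\sigma_j(A)$ for the $j$th largest singular value. Limits are taken as $n,T\to\infty$, and "w.p.a.1" means with probability approaching one. The relation $Y_n\asymp b_n$ means that $cb_n\le Y_n\le Cb_n$ w.p.a.1 for some constants $0<c<C<\infty$.

The $T\times n$ data matrix is

$$X=F\Lambda'+e. \tag{1}$$

The matrices $F=[F_1,\dots,F_r]$ and $\Lambda=[\lambda_1,\dots,\lambda_r]$ are nonrandom and may change with the sample size. The number $r$ is fixed.

**Assumption 1.** *$F'F/T=I_r$ and $\Lambda'\Lambda=\operatorname{diag}(d_1,\dots,d_r)$ with $d_1\ge\dots\ge d_r$. Moreover, $|\lambda_{il}|\le C$ for all $i,l$.*

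**Assumption 2.** *Each factor $l$ has a strength $\alpha_l\in[0,1]$ and an index set $\mathcal A_l$ such that*

$$|\mathcal A_l|\asymp n^{\alpha_l},\qquad \sum_{i\in\mathcal A_l}\lambda_{il}^2\asymp n^{\alpha_l},\qquad \sum_{i\notin\mathcal A_l}\lambda_{il}^2\le C.$$

**Assumption 3.** *$\varepsilon\equiv\sigma_1(e)/\sqrt T=O_p(1)$.*

These are implied by Assumptions 1, 2 and the first half of 3(e) in F21. They give $d_l\asymp n^{\alpha_l}$, and hence $\alpha_1\ge\dots\ge\alpha_r$. We take $n$ large enough that $d_r>0$. For $k>r$ we set $d_k=0$ and $\alpha_k=0$.

The only outside result used in Sections 3 and 4 is Weyl's inequality (Horn and Johnson 2012). For $T\times n$ matrices $A,B$ and $i+j-1\le\min\{n,T\}$,

$$\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B). \tag{2}$$

## 3 Asymptotics of the Principal Component Estimator

Fix $k\ge1$ and let $\sigma_k=\sigma_k(X/\sqrt T)$, so that $\sigma_k^2=\psi_k(X'X/T)$. Take any singular value decomposition of $X/\sqrt T$. The estimated factor $\hat F_k$ is $\sqrt T$ times the $k$th left singular vector, and the estimated loading vector $\hat\lambda_k$ is $\sigma_k$ times the $k$th right singular vector. Thus

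$$\hat\lambda_k=\frac{X'\hat F_k}{T},\qquad X\hat\lambda_k=\sigma_k^2\hat F_k,\qquad \|\hat F_k\|=\sqrt T,\qquad\|\hat\lambda_k\|=\sigma_k. \tag{3}$$

Substituting (1) into the first equation gives the standard decomposition

$$\hat\lambda_k=\sum_{l=1}^r a_l\lambda_l+w,\qquad a_l=\frac{F_l'\hat F_k}{T},\qquad w=\frac{e'\hat F_k}{T}, \tag{4}$$

in which $|a_l|\le1$ and $\|w\|\le\varepsilon$.

**Lemma 1.** *Under Assumption 1:*

*(a) $|\sigma_k-\sqrt{d_k}|\le\varepsilon$.*

*(b) $|\sigma_k-\sqrt{d_l}|\,|a_l|\le\varepsilon$ for every $l\le r$.*

*Proof.* The $k$th singular value of $F\Lambda'/\sqrt T$ is $\sqrt{d_k}$. Part (a) is therefore (2) with $j=1$, applied to $X=F\Lambda'+e$ and to $F\Lambda'=X-e$.

For (b), use (3), (1) and (4) in turn:

$$\sigma_k^2a_l=\frac{F_l'X\hat\lambda_k}{T}=\lambda_l'\hat\lambda_k+\frac{F_l'e\hat\lambda_k}{T}=d_la_l+\lambda_l'w+\frac{F_l'e\hat\lambda_k}{T}. \tag{5}$$

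Hence $|\sigma_k^2-d_l|\,|a_l|\le\varepsilon\sqrt{d_l}+\varepsilon\sigma_k$. Divide by $\sqrt{d_l}+\sigma_k$. □

Under Assumptions 1–3, part (a) yields

$$\sigma_k^2\asymp n^{\alpha_k}\ \text{ if }\alpha_k>0,\qquad \sigma_k^2=O_p(1)\ \text{ if }\alpha_k=0. \tag{6}$$

Part (b) lets us drop the stronger factors from (4). What remains is close to a bounded sparse vector.

**Lemma 2.** *Under Assumptions 1–3, let $\alpha_k>0$. There are a set $\mathcal B$ with $|\mathcal B|\asymp n^{\alpha_k}$ and a random vector $y$, zero outside $\mathcal B$, such that*

$$\max_i|y_i|\le rC\qquad\text{and}\qquad\|\hat\lambda_k-y\|=O_p(1).$$

*Proof.* Let $L=\{l\le r:\alpha_l\le\alpha_k\}$, and let $\bar\lambda_l$ be $\lambda_l$ with its entries outside $\mathcal A_l$ set to zero. Put

$$\mathcal B=\bigcup_{l\in L}\mathcal A_l,\qquad y=\sum_{l\in L}a_l\bar\lambda_l.$$

Then $|y_i|\le rC$, and $|\mathcal B|\asymp n^{\alpha_k}$ because $k\in L$. For $l\notin L$, (6) gives $\sigma_k\le\sqrt{d_l}/2$ w.p.a.1, so that $\|a_l\lambda_l\|\le2\varepsilon$ by Lemma 1(b). By (4), w.p.a.1,

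$$\|\hat\lambda_k-y\|\le\sum_{l\notin L}\|a_l\lambda_l\|+\sum_{l\in L}\|\lambda_l-\bar\lambda_l\|+\|w\|\le2r\varepsilon+r\sqrt C+\varepsilon.\qquad\square$$

## 4 Counting the Relevant Factors

For a positive integer $z$ and $x\in\mathbb R^n$, let

$$\|x\|_{(z)}=\max_{|S|\le z}\Big(\sum_{i\in S}x_i^2\Big)^{1/2}.$$

Its square is the sum of the $z$ largest squared entries of $x$, or of all entries if $z>n$. As a maximum of seminorms it satisfies the triangle inequality, and $\|x\|_{(z)}\le\|x\|$.

The statistic of F21 is

$$\hat\Upsilon^u_{zk}=\sigma_k^2\left(\frac{\|\hat\lambda_k\|_{(z)}^2}{z\sqrt{\|\hat\lambda_k\|^2/n}}\right)^{u}=n^{u/2}\,\sigma_k^{2-u}\left(\frac{\|\hat\lambda_k\|_{(z)}^2}{z}\right)^{u}, \tag{7}$$

which we take to be zero if $\sigma_k=0$.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $k\ge1$, $u\in[0,2]$ and $\tau\in[0,1]$. Let $z$ be $n^\tau g(n)$ rounded to an integer, where $g(n)\to\infty$ and $g(n)=o(n^\delta)$ for every $\delta>0$.*

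*(a) If $\alpha_k>\tau$,*

$$\hat\Upsilon^u_{zk}\asymp n^{\frac u2+(1-\frac u2)\alpha_k}.$$

*(b) If $0<\alpha_k\le\tau$,*

$$\hat\Upsilon^u_{zk}\asymp n^{(1+\frac u2)\alpha_k+(\frac12-\tau)u}g(n)^{-u}.$$

*(c) In all cases, including $\alpha_k=0$ and $k>r$,*

$$\hat\Upsilon^u_{zk}=O_p\Big(n^{(1+\frac u2)\alpha_k+(\frac12-\tau)u}g(n)^{-u}\Big).$$

*Proof.* Since $\|\hat\lambda_k\|_{(z)}\le\sigma_k$, the statistic is at most $n^{u/2}\sigma_k^{2+u}z^{-u}$. With (6), this is (c).

Now let $\alpha_k>0$. Take $\mathcal B$ and $y$ from Lemma 2, and put $j=\min\{z,|\mathcal B|\}$. The average of the $j$ largest values of $y_i^2$ lies between their average over $\mathcal B$ and their maximum:

$$\frac{\|y\|^2}{|\mathcal B|}\le\frac{\|y\|_{(z)}^2}{j}\le(rC)^2.$$

The left side is $\asymp1$, because $\|y\|=\sigma_k+O_p(1)\asymp n^{\alpha_k/2}$. Hence $\|y\|_{(z)}\asymp\sqrt j$. By the triangle inequality, $\|\hat\lambda_k\|_{(z)}=\|y\|_{(z)}+O_p(1)$. Since $j\to\infty$,

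$$\|\hat\lambda_k\|_{(z)}^2\asymp\min\{z,n^{\alpha_k}\}. \tag{8}$$

For large $n$, this minimum is $z$ if $\alpha_k>\tau$ and $n^{\alpha_k}$ if $\alpha_k\le\tau$. Substituting (6) and (8) into (7) gives (a) and (b). □

Theorem 1 contains Theorem 4 of F21, whose cases are split at $\alpha^*=\max\{\frac{1+\tau}3,\frac{\alpha_1+4\tau}6\}$.

| Part of Theorem 4 in F21 | Range | Follows from |
|---|---|---|
| (a) | $\alpha_k>\tau$ | Theorem 1(a) |
| (b) | $\alpha^*<\alpha_k\le\tau$ | Theorem 1(b) |
| (c), exact rate for $u=0$ | $0<\alpha_k\le\alpha^*$ | Theorem 1(a) and (b) |
| (c), upper bound for $u>0$ | $0<\alpha_k\le\alpha^*$ | Theorem 1(c) |
| (d) | $\alpha_k=0$ or $k>r$ | Theorem 1(c) |

The cutoff $\alpha^*$ is thus unnecessary, since the rate is two-sided whenever $\alpha_k>0$.

### 4.1 Thresholding, Difference and Ratio Estimators

For completeness we deduce Theorems 5–7 of F21. The comparisons are essentially his, and we prove the auxiliary lower bounds as well.

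Set $\tau=1/2$ and $u=2$, and abbreviate the statistic to $\Upsilon_k$. Let $r_1$ be the number of factors with $\alpha_k>1/2$. Fix $r_{max}>r$ and a sequence $h(n)\to\infty$ with $h(n)=o(g(n)^2)$. Put

$$\hat\sigma^2=\frac1n\sum_{j>r_{max}}\psi_j\Big(\frac{X'X}T\Big),\qquad\Upsilon_0=n\hat\sigma^2.$$

With $k$ ranging over $0,\dots,r_{max}$, the estimators are

$$
\begin{aligned}
FC&=\max\{k:\Upsilon_k>\hat\sigma^2n/h(n)\},\\
FD&=\max\{k:\Upsilon_k-\Upsilon_{k+1}\ge n/h(n)\},\\
FR&=\arg\max_k\ \Upsilon_k/\Upsilon_{k+1}.
\end{aligned}
$$

We now also use the second half of Assumption 3(e) in F21.

**Assumption 4.** *For some $c>0$ and $\kappa\in(0,1]$, $\psi_{\lfloor\kappa n\rfloor}(e'e/T)\ge c$ w.p.a.1.*

**Theorem 2.** *Under Assumptions 1–4, $FC=FD=r_1$ w.p.a.1. If in addition no $\alpha_k$ lies in $(0,1/2]$, which is Assumption 5 of F21, then $FR=r_1$ w.p.a.1.*

*Proof.* Since $F\Lambda'$ has rank $r$, (2) gives $\sigma_j(X)\ge\sigma_{j+r}(e)$. Thus, w.p.a.1, $\sigma_j^2\ge c$ for all $j\le\lfloor\kappa n\rfloor-r$, and

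$$c\kappa/2\le\hat\sigma^2\le\sigma_{r+1}^2\le\varepsilon^2.$$

Together with Theorem 1, this gives a constant $c'>0$ such that

$$
\begin{aligned}
&\Upsilon_k=O_p(n)\ \text{ and }\ \Upsilon_k\ge c'n\text{ w.p.a.1}&&\text{for }0\le k\le r_1,\\
&\Upsilon_k=O_p(n/g(n)^2)=o_p(n/h(n))&&\text{for }r_1<k\le r_{max}+1.
\end{aligned}
$$

The inequalities defining $FC$ and $FD$ therefore hold at $k=r_1$ and fail at every larger $k$, w.p.a.1.

Under the additional condition, Theorem 1(c) gives $\Upsilon_k=O_p(g(n)^{-2})=o_p(1)$ for $k>r_1$. Comparing averages again, $\|\hat\lambda_k\|_{(z)}^2/z\ge\sigma_k^2/n$ once $z\le n$. So $\Upsilon_k\ge\sigma_k^4/n\ge c^2/n$ w.p.a.1 for $1\le k\le r_{max}+1$. The ratio $\Upsilon_k/\Upsilon_{k+1}$ is thus $O_p(1)$ for $k<r_1$ and $o_p(n)$ for $k>r_1$. At $k=r_1$ it exceeds $n$ w.p.a.1. □

## 5 Which Factors Can Be Estimated Individually?

Nothing above depends on this section. It concerns Theorems 2 and 3 of F21, which give rates for individual estimated factors and loadings. As stated, these need more than the strict ordering $d_1>\dots>d_r$ assumed there.

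**Example 1. Nearly tied factors.** Let $n=T$ be even, and let the errors be independent $N(0,1)$. Let $G$ be the $n\times2$ matrix with rows $(1,(-1)^{i+1})$, and put

$$R=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\Delta=\operatorname{diag}(1+n^{-2},1).$$

Both $(F,\Lambda)=(G,G\Delta)$ and $(F,\Lambda)=(GR,GR\Delta)$ satisfy Assumptions 1–4 of F21 with $\alpha_1=\alpha_2=1$. Here we read the probability-one clause of his Assumption 3(e) as a limit, as one must to admit Gaussian errors.

In each model, $F\Lambda'$ is at Frobenius distance $1/n$ from $GG'$. The Kullback–Leibler divergence between the two laws of $X$ is therefore at most $2/n^2$, so their total variation distance tends to zero. Yet $|F_{11}|$ and $|\lambda_{11}|$ tend to $1$ in the first model and to $\sqrt2$ in the second. No estimator of either quantity is consistent in both models. Theorems 1 and 2 above apply to both.

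We therefore prove the individual rates only under an added separation condition. Let $e_{t\cdot}$ and $e_{\cdot i}$ be the $t$th row and $i$th column of $e$, both written as column vectors. Let $\iota_k$ be the $k$th unit vector, and choose signs so that $a_k\ge0$.

**Theorem 3.** *Let Assumptions 1–3 hold with $\alpha_k>0$. Suppose that, for some $c>0$, $|\sqrt{d_l}-\sqrt{d_k}|\ge c\sqrt{d_k}$ for all $l\ne k$. Suppose also that the entries of $F$ and the second moments of the entries of $e$ are uniformly bounded. Fix $i$ and $t$ with $\lambda_k'e_{t\cdot}=O_p(\sqrt n)$. Then*

$$\hat F_{tk}-F_{tk}=O_p(n^{\frac12-\alpha_k}),\qquad\hat\lambda_{ik}-\lambda_{ik}=\frac{F_k'e_{\cdot i}}T+O_p(n^{-\alpha_k/2}).$$

*Proof.* Write $s=\sqrt{d_k}$ and $a=(a_1,\dots,a_r)'$. For $l\neq k$, separation and Lemma 1(a) give, w.p.a.1,

$$\max\{s,\sqrt{d_l}\}\le(1+1/c)\,|s-\sqrt{d_l}|\le2(1+1/c)\,|\sigma_k-\sqrt{d_l}|.$$

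So $\max\{s,\sqrt{d_l}\}|a_l|=O_p(1)$ by Lemma 1(b), and $\|\hat\lambda_k-a_k\lambda_k\|=O_p(1)$ by (4). Comparing norms gives $a_ks=s+O_p(1)$. Hence

$$\|a-\iota_k\|=O_p(1/s),\qquad\|\hat\lambda_k-\lambda_k\|=O_p(1).$$

Let $b=\Lambda'\hat\lambda_k/\sigma_k^2-\iota_k$. The first two equalities in (5) give $\|b\|\le\|a-\iota_k\|+\varepsilon/\sigma_k=O_p(1/s)$. By (3) and (1),

$$\hat F_k-F_k=Fb+e\hat\lambda_k/\sigma_k^2. \tag{9}$$

Row $t$ of (9) gives the first claim, because $1/s=O(n^{1/2-\alpha_k})$ and

$$|e_{t\cdot}'\hat\lambda_k|\le|e_{t\cdot}'\lambda_k|+\|e_{t\cdot}\|\,\|\hat\lambda_k-\lambda_k\|=O_p(\sqrt n).$$

Taking norms in (9) gives $\|\hat F_k-F_k\|=O_p(\sqrt T/s)$. Row $i$ of (4) then yields

$$\Big|\hat\lambda_{ik}-\lambda_{ik}-\frac{F_k'e_{\cdot i}}T\Big|\le C\sqrt r\,\|a-\iota_k\|+\frac{\|e_{\cdot i}\|\,\|\hat F_k-F_k\|}T=O_p(1/s).\qquad\square$$

Under these conditions, the first rate is at least as fast as that in Theorem 2 of F21. The second is at least as fast as that in his Theorem 3 if, in addition, $n\asymp T$ and $F_k'e_{\cdot i}=O_p(\sqrt T)$.

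## 6 Concluding Remarks

Under Assumptions 1–3, the estimated loading vector of a factor of strength $\alpha_k>0$ lies within $O_p(1)$ of a vector with bounded entries supported on about $n^{\alpha_k}$ series. Its squared norm is also of order $n^{\alpha_k}$. These two facts fix the order of its partial sums, and with it the rates in the main theorem of F21. The relevant factors can therefore be counted under Assumptions 1–4 even when they cannot be estimated one at a time.
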